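# THE WORST-CASE BIAS OF THE NORMALIZED LMS ALGORITHM WITH GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the optimum estimation error depends on the regressor, the mean weights of NLMS may settle away from the Wiener filter, however small the step-size. We determine how much mean-square error (MSE) this bias can cost when the regressor is zero-mean Gaussian.

For a Volterra system of order $d$, the biased filter has at most $\lceil d/2\rceil$ times the Wiener MSE, for every filter length, input spectrum and regularization. This factor is the best possible for three or more taps. For a static saturation at a given drive level, the excess MSE is largest for a single tap with vanishing regularization. For arbitrary finite-variance noise, the factor is at most $(r-2)/(r-4)$ when an effective rank $r$ of the regressor exceeds 4, and this threshold cannot be lowered. Without a rank condition, the worst factor is asymptotic to $2\kappa/\ln^2\kappa$, where $\kappa$ bounds the ratio of the largest covariance eigenvalue to the regularization.

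## 1. INTRODUCTION

Nascimento [7] showed that normalization biases the LMS algorithm when the noise is uncorrelated with the regressor but not independent of it. His first example is a one-tap filter identifying a saturated Gaussian signal. Here we ask whether that example is mild or extreme: how much worse can the bias become with more taps, a colored input, or another nonlinearity? This section states the question, summarizes the answers, and relates them to earlier work.

### 1.1. The NLMS equilibrium and its cost

Let $\{y(k),\boldsymbol x_k\}$ be stationary, with $\boldsymbol x_k\in\mathbb R^M$. The NLMS recursion, with regularization $a>0$, is

$$\boldsymbol w_{k+1}=\boldsymbol w_k+\frac{\mu}{a+\|\boldsymbol x_k\|^2}\big(y(k)-\boldsymbol w_k^T\boldsymbol x_k\big)\boldsymbol x_k .$$

We drop the time index inside expectations. **Throughout, $\boldsymbol x\sim N(\boldsymbol 0,R)$ and $\mathrm E\,y^2<\infty$.** The eigenvalues of $R$ are $\lambda_1\ge\dots\ge\lambda_M>0$.

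The Wiener filter $\boldsymbol w_*$ minimizes $J(\boldsymbol w)=\mathrm E(y-\boldsymbol w^T\boldsymbol x)^2$, and the noise is $v=y-\boldsymbol w_*^T\boldsymbol x$. The equilibrium $\boldsymbol w_a$ of the averaged NLMS recursion solves instead

$$\mathrm E\,\frac{(y-\boldsymbol w_a^T\boldsymbol x)\,\boldsymbol x}{a+\|\boldsymbol x\|^2}=\boldsymbol 0. \tag{1}$$

For iid data, taking expectations in the recursion shows that $\mathrm E\,\boldsymbol w_k\to\boldsymbol w_a$ for every $0<\mu<2$. For uniformly mixing data, $\boldsymbol w_a$ is the small-step steady state found in [7]. All our results concern $\boldsymbol w_a$; the fluctuations around it, which depend on $\mu$, are not considered. Write

$$J_*=J(\boldsymbol w_*),\qquad J_a=J(\boldsymbol w_a),\qquad \Delta^2=J_a-J_*=(\boldsymbol w_a-\boldsymbol w_*)^TR(\boldsymbol w_a-\boldsymbol w_*).$$

Ratios $J_a/J_*$ are taken only when $J_*>0$.

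We say that $y$ has *degree $d$* if $\mathrm E(y\mid\boldsymbol x)$ is a polynomial of degree at most $d$. This covers Volterra systems of order $d$ driven by a Gaussian input, with independent additive noise, even when their memory exceeds the filter length. Degree $d=\infty$ means no restriction. We also use the *effective rank*

$$r=\frac{a+\operatorname{tr}R+2\lambda_M}{\lambda_1}.$$

The results of Section 2 include the following.

| Class of problems | Supremum of $J_a/J_*$ |
|---|---|
| Degree $d$, any fixed $M\ge3$ | $\lceil d/2\rceil$ |
| Degree $d$, $M=1$ or $2$ | $\frac53,\frac{11}5,\dots$ for $d=3,5,\dots$; asymptotic to $\sqrt{\pi d/2}$ |
| Static polynomial of degree $d$, any fixed $M$ | same as the preceding line |
| Any noise, $r\ge q$, for integers $4<q<M$ | $(q-2)/(q-4)$ |
| Any noise, $r\ge4$, $M\ge5$ | $\infty$ |
| Any noise, $\lambda_1\le\kappa a$, $M\ge3$ | asymptotic to $2\kappa/\ln^2\kappa$ as $\kappa\to\infty$ |

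Thus the bias due to a cubic nonlinearity never costs more than a factor of two. For saturations, we also show that the one-tap setting of [7], with $a\to0$, is the worst case.

The Gaussian assumption matters. Let $x$ be uniform on $\{\pm1,\pm L\}$, $L>1$, and let $y=1/x$, which agrees with a cubic on these four points. Then $J_*\le1$, while $\lim_{a\to0}J_a$ grows like $L^2/8$.

### 1.2. Earlier results

Analyses of NLMS with Gaussian inputs, such as [1, 2], use a linear model with independent noise, for which $\Delta=0$. The paper [7] expresses the bias through expectations that must be evaluated case by case.

Equation (1) is a weighted least-squares problem, and it is classical that weighting changes the solution when the model is misspecified [9]. The same effect is known for the uniformly sampled Kaczmarz method [8]. The closest quantitative work we know is that of Goldshlager, Hu and Lin [5]. They bound the bias of block Kaczmarz methods through the condition number of the weights, and show that the unregularized method is unbiased when $(\boldsymbol x,y)$ is jointly Gaussian. For NLMS, that condition number is the ratio of the extreme values of $a+\|\boldsymbol x\|^2$, which is infinite for Gaussian regressors. We know of no earlier bound on $J_a/J_*$ for nonlinear systems that is free of $M$, $R$ and $a$.

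Three of our tools are standard: Hermite expansions [6], Bussgang's theorem [3], and the reduction of normalized Gaussian moments to one-dimensional integrals [2, 4]. The worst-case results come from combining them with the inequalities of Lemma 2.

## 2. THE COST OF THE BIAS

We first write $\boldsymbol w_a$ as an average of Wiener filters for attenuated inputs. We then derive upper bounds, and finally exhibit inputs that approach them.

### 2.1. NLMS as an average of Wiener filters

Rotate the coordinates so that $x_j=\sqrt{\lambda_j}\,u_j$, with independent standard normal $u_j$. Fix an index $i$, and put $\nu_i=3/2$ and $\nu_j=1/2$ for $j\ne i$. For $t\ge0$ define

$$m_i(t)=\mathrm E\big[u_i^2e^{-t(a+\|\boldsymbol x\|^2)/2}\big]=e^{-at/2}\prod_j(1+\lambda_jt)^{-\nu_j},\qquad s_j(t)=\frac{\lambda_jt}{1+\lambda_jt}.$$

Let $T_i$ be a random variable with density proportional to $m_i$. Let $\mathrm E_t$ denote expectation after reweighting by a density proportional to $e^{-t\|\boldsymbol x\|^2/2}$. Under $\mathrm E_t$, the $u_j$ are independent and normal with variances $1-s_j(t)$, and conditional laws given $\boldsymbol x$ are unchanged.

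Let $(\nu)_l=\nu(\nu+1)\cdots(\nu+l-1)$. For a multi-index $\alpha$, a number $q\ge2$ and a degree $d\ge1$, set

$$s^\alpha=\prod_js_j^{\alpha_j},\qquad W_\alpha=\prod_j\frac{(\nu_j)_{\alpha_j}}{\alpha_j!},\qquad \beta_l(q)=\frac{l!}{(q/2)_l},\qquad N=\Big\lfloor\frac{d-1}2\Big\rfloor ,$$

with $N=\infty$ if $d=\infty$. The quantities that control the bias are

$$c_{i,l}=\sum_{|\alpha|=l}W_\alpha\big(\mathrm E\,s^\alpha(T_i)\big)^2 . \tag{2}$$

Finally, let $h_n$ be the orthonormal Hermite polynomials. Denote by $\sigma_n^2$ the power of the projection of $y$ onto the products $\prod_jh_{n_j}(u_j)$ of total degree $n$. For $n\ge2$, this is the power of the $n$th-order distortion.

**Lemma 1.** *(a) The $i$th entry of $\boldsymbol w_a$ is the mean, over $t=T_i$, of the Wiener coefficient $\mathrm E_t(yx_i)/\mathrm E_t(x_i^2)$.*

*(b) $\Delta\le\sum_{l\ge1}\sigma_{2l+1}\max_i\sqrt{c_{i,l}}$.*

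*(c) For fixed $R$ and $a$, the maximum of $J_a/J_*$ over all $y$ of degree $d$ is $\max_i\sum_{l=0}^Nc_{i,l}$, and it is attained by a function of $\boldsymbol x$. Moreover,*

$$\sum_{l=0}^\infty c_{i,l}=\int_0^\infty t\,m_i(t)\,dt\Big/\Big(\int_0^\infty m_i(t)\,dt\Big)^2. \tag{3}$$

**Proof:** Put $\omega=1/(a+\|\boldsymbol x\|^2)$. By symmetry under sign changes, $\mathrm E\,\omega\boldsymbol x\boldsymbol x^T$ is diagonal. Hence (1) gives

$$\sqrt{\lambda_i}\,(\boldsymbol w_a)_i=\mathrm E\,y\psi_i,\qquad \psi_i=\frac{\omega u_i}{\mathrm E\,\omega u_i^2},$$

whereas $\sqrt{\lambda_i}\,(\boldsymbol w_*)_i=\mathrm E\,yu_i$. Substituting $\omega=\frac12\int_0^\infty e^{-t(a+\|\boldsymbol x\|^2)/2}dt$ proves (a). Fubini's theorem applies because $\omega\le1/a$.

If $u$ is zero-mean normal with variance $1-s$, the generating function of the Hermite polynomials gives

$$\mathrm E\,h_{2l}(u)=(-s)^l\sqrt{\frac{(1/2)_l}{l!}},\qquad \frac{\mathrm E\,u\,h_{2l+1}(u)}{\mathrm E\,u^2}=(-s)^l\sqrt{\frac{(3/2)_l}{l!}}. \tag{4}$$

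The bounded function $\psi_i$ is odd in $u_i$ and even in the other variables. Its Hermite expansion therefore contains only the products $h_{2\alpha_i+1}(u_i)\prod_{j\ne i}h_{2\alpha_j}(u_j)$. By (a) and (4), the coefficient of this product is $(-1)^{|\alpha|}W_\alpha^{1/2}\,\mathrm E\,s^\alpha(T_i)$.

Let $\psi_{i,l}$ be the part of $\psi_i$ of degree $2l+1$. Then $\psi_{i,0}=u_i$ and $\mathrm E\,\psi_{i,l}^2=c_{i,l}$. All the $\psi_{i,l}$ are mutually orthogonal, and

$$\Delta^2=\sum_i\Big(\sum_{l\ge1}\mathrm E\,y\psi_{i,l}\Big)^2.$$

The triangle inequality in $l$ and Bessel's inequality in $i$ give (b).

For (c), let $\chi_i=\sum_{l=1}^N\psi_{i,l}$ and $S_i=\mathrm E\,\chi_i^2$. Each $\chi_i$ is orthogonal to $\boldsymbol x$. Thus, for $y$ of degree $d$,

$$\Delta^2=\sum_i(\mathrm E\,v\chi_i)^2\le J_*\max_iS_i .$$

If $N=0$, this says that $\Delta=0$. Otherwise, $y=\chi_i$ has $\boldsymbol w_*=\boldsymbol 0$, $J_*=S_i$ and $\Delta^2=S_i^2$, so the bound is attained. Since $c_{i,0}=1$, the first claim follows. The left side of (3) is $\mathrm E\,\psi_i^2$, which is evaluated using $\omega^2=\frac14\int_0^\infty te^{-t(a+\|\boldsymbol x\|^2)/2}dt$. ♢

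**Lemma 2.** *For all $i$, $l$ and $t$,*

$$\sum_{|\alpha|=l}W_\alpha\,\mathrm E\,s^\alpha(T_i)\le1, \tag{5}$$

$$\mathrm P(T_i>t)\le\big(1-s_i(t)\big)^{1/2}, \tag{6}$$

$$\mathrm P(T_i>t)\le\big(1-s_1(t)\big)^{r/2-1}. \tag{7}$$

*These inequalities also hold for $a=0$.*

**Proof:** Note that $m_i$ is integrable even for $a=0$. For $0\le z<1$, the binomial series gives

$$m_i(t)\sum_\alpha W_\alpha s^\alpha(t)z^{|\alpha|}=e^{-at/2}\prod_j\big(1+(1-z)\lambda_jt\big)^{-\nu_j}=\mathrm E\big[u_i^2e^{-t(a+\|\boldsymbol x\|^2)/2}e^{zt\|\boldsymbol x\|^2/2}\big].$$

Take the coefficient of $z^l$ and integrate over $t$. The result is

$$2\,\mathrm E\,\frac{u_i^2\|\boldsymbol x\|^{2l}}{(a+\|\boldsymbol x\|^2)^{l+1}}\le2\,\mathrm E\,\frac{u_i^2}{a+\|\boldsymbol x\|^2}=\int_0^\infty m_i(t)\,dt,$$

which proves (5).

Next, suppose that $m_i(t)(1+\lambda t)^\nu$ is nonincreasing for some $\lambda>0$ and $\nu>1$. Then $T_i$ has a nonincreasing likelihood ratio with respect to the density proportional to $(1+\lambda t)^{-\nu}$. Consequently, $\mathrm P(T_i>t)\le(1+\lambda t)^{1-\nu}$.

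The choice $(\lambda,\nu)=(\lambda_i,3/2)$ gives (6). Inequality (7) is trivial for $r\le2$. For $r>2$ we may choose $(\lambda,\nu)=(\lambda_1,r/2)$, because

$$-\frac{m_i'(t)}{m_i(t)}=\frac a2+\sum_j\frac{\nu_j\lambda_j}{1+\lambda_jt}\ge\frac{a+\operatorname{tr}R+2\lambda_M}{2(1+\lambda_1t)}=\frac r2\,\frac{\lambda_1}{1+\lambda_1t}.\qquad ♢$$

### 2.2. Upper bounds

**Theorem 1.** *Let $q=\max\{r,2\}$ if $M\ge3$, and $q=\max\{r,3\}$ if $M\le2$. Then*

$$\Delta\le\sum_{l\ge1}\sqrt{\beta_l(q)}\,\sigma_{2l+1}\le\sigma_3+\sigma_5+\sigma_7+\cdots .$$

*If $y$ has degree $d\le\infty$, then*

$$J_a\le J_*\sum_{l=0}^N\beta_l(q). \tag{8}$$

*In particular, $J_a\le\lceil d/2\rceil J_*$ for finite $d$. If $r>4$, then $J_a\le\frac{r-2}{r-4}J_*$ for every $y$ of finite variance.*

**Proof:** By Lemma 1, the two displayed bounds follow once we show that $c_{i,l}\le\beta_l(q)$.

Since $s_j\le s_1$, one of the two factors $\mathrm E\,s^\alpha(T_i)$ in (2) may be bounded by $\mathrm E\,s_1(T_i)^l$. The remaining sum is bounded by (5). Hence

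$$c_{i,l}\le\mathrm E\,s_1(T_i)^l. \tag{9}$$

For $q=\max\{r,2\}$ and $l\ge1$, (7) gives

$$\mathrm E\,s_1(T_i)^l\le\int_0^1l\,s^{l-1}(1-s)^{q/2-1}ds=\beta_l(q).$$

It remains to show that $c_{i,l}\le\beta_l(3)$ when $M\le2$. For $i=1$, this follows in the same way from (9) and (6), also when $a=0$.

Now let $M=i=2$. Removing the factor $e^{-at/2}$ makes $T_2$ stochastically larger and so increases (2). We may therefore take $a=0$, and we show that then $c_{2,l}=c_{1,l}$. With $Z_i=\int m_i$ and $0\le z<1$, the binomial series gives

$$\sum_lc_{i,l}z^l=\frac2{Z_i^2}\iint_{t>t'>0}\prod_j\big[1+\lambda_j(t+t')+(1-z)\lambda_j^2tt'\big]^{-\nu_j}dt\,dt'.$$

Define $\hat t>\hat t'>0$ by $\hat t+\hat t'=t+t'$ and $\hat t\hat t'=(1-z)tt'$. The integrand becomes $m_i(\hat t)m_i(\hat t')$. This change of variables is smooth, injective and homogeneous of degree one. Its image is therefore a cone, and its Jacobian depends only on $z$ and $\hat t/\hat t'$.

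It follows that the series depends on $i$ only through the law of the ratio of the larger to the smaller of two independent copies of $T_i$. Direct substitution in $m_1$ shows that $1/(\lambda_1\lambda_2T_1)$ has the law of $T_2$. So the ratio has the same law for $i=1$ and $i=2$, and $c_{2,l}=c_{1,l}$.

Finally, $\beta_l(q)\le1$ and $N+1=\lceil d/2\rceil$. For $r>4$, the numbers $\beta_l(r)$ are the moments of a Beta$(1,r/2-1)$ variable $B$. Their sum is $\mathrm E(1-B)^{-1}=(r-2)/(r-4)$. ♢

We now turn to a static nonlinearity, possibly preceded by a linear filter:

$$y=f(\xi)+\eta. \tag{10}$$

Here $\xi$ is standard normal and jointly Gaussian with $\boldsymbol x$, and $\mathrm E\,f(\xi)^2<\infty$. The noise $\eta$ has zero mean and is independent of $(\boldsymbol x,\xi)$. The drive level is absorbed into $f$, and $\xi$ may involve input samples outside the regressor. The Bussgang gain of $f$ at level $\tau$ is

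$$g(\tau)=\tau^{-1}\,\mathrm E\,\xi f(\tau\xi),\qquad0<\tau\le1 .$$

It is a smooth function, as one sees by differentiating the normal density under the integral.

Call $f$ a *saturation* if $(f(u)-f(-u))/u$ is nonincreasing for $u>0$. Clippers, $\tanh$ and the error function are examples. Since $g(\tau)=\mathrm E\big[\xi^2\,(f(\tau\xi)-f(-\tau\xi))/(2\tau\xi)\big]$, the gain of a saturation is nonincreasing.

**Theorem 2.** *Under (10), with $q=\max\{r,3\}$,*

$$\Delta\le\int_0^1\tau^{q-2}|g'(\tau)|\,d\tau. \tag{11}$$

*If $g$ is monotone, and in particular if $f$ is a saturation, then*

$$\Delta\le\int_0^1|g(\tau)-g(1)|\,d\tau. \tag{12}$$

*If $f$ is a polynomial of degree at most $d$, then*

$$\frac{J_a}{J_*}\le\sum_{l=0}^N\beta_l(3)=\frac{(2N+2)!!}{(2N+1)!!}-1. \tag{13}$$

**Proof:** Let $\theta_j=\mathrm E\,\xi u_j$, so that $\sum_j\theta_j^2\le1$. Under $\mathrm E_t$, the variable $\xi$ has variance

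$$\rho(t)^2=1-\sum_j\theta_j^2s_j(t)$$

and covariance $\theta_i(1-s_i(t))$ with $u_i$. Regressing $u_i$ on $\xi$ gives $\mathrm E_t(yu_i)/\mathrm E_t(u_i^2)=\theta_ig(\rho(t))$. By Lemma 1(a),

$$\sqrt{\lambda_i}\,(\boldsymbol w_a-\boldsymbol w_*)_i=\theta_i\,\mathrm E\big[g(\rho(T_i))-g(1)\big]. \tag{14}$$

Write the difference as an integral of $g'$ and apply Minkowski's inequality:

$$\Delta\le\int_0^1|g'(\tau)|\Big(\sum_i\theta_i^2\,\mathrm P\big(\rho(T_i)<\tau\big)^2\Big)^{1/2}d\tau .$$

Fix $\tau\in(0,1)$. If $\rho$ never falls below $\tau$, the inner sum is zero. Otherwise choose $t$ with $\rho(t)=\tau$. Since $\rho$ is nonincreasing, $\rho(T_i)<\tau$ implies $T_i>t$. By (6), the inner sum is then at most

$$\sum_i\theta_i^2\big(1-s_i(t)\big)\le\rho(t)^2=\tau^2.$$

If $r>3$, use (7) and $1-s_1(t)\le\tau^2$ to bound it by $\tau^{2(r-2)}$ instead. This proves (11). For monotone $g$, Tonelli's theorem shows that $\int_0^1\tau|g'(\tau)|d\tau$ equals the right side of (12).

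If $f=\sum_{n\le d}f_nh_n$, then (4) gives

$$g(\tau)=\sum_{l=0}^N(-1)^lf_{2l+1}\,\beta_l(3)^{-1/2}(1-\tau^2)^l. \tag{15}$$

Since $\int_0^1(1-\tau^2)^ld\tau=\beta_l(3)$, (11) and an integration by parts yield $\Delta\le\sum_{l=1}^N|f_{2l+1}|\sqrt{\beta_l(3)}$. Also,

$$J_*=\mathrm E\,y^2-f_1^2\sum_j\theta_j^2\ge\sum_{n\ne1}f_n^2 .$$

The Cauchy–Schwarz inequality gives the bound in (13), and the closed form follows by induction on $N$. ♢

### 2.3. The worst inputs

The bounds above allow arbitrary covariance matrices. The extreme cases are already approached by tapped delay lines whose input consists of a few strong narrowband components over a weak noise floor.

**Theorem 3.** *Fix $a>0$ and $M$. Let $\boldsymbol x_k=[p(k)\ \cdots\ p(k-M+1)]^T$, where $p$ ranges over zero-mean stationary Gaussian moving averages of finite order.*

*(a) Let $q$ be an integer with $2\le q<M$, and let $3\le d\le\infty$. The supremum of $J_a/J_*$, over inputs with $r\ge q$ and outputs $y(k)=F(\boldsymbol x_k)$ of degree $d$, is $\sum_{l=0}^N\beta_l(q)$. It equals $\lceil d/2\rceil$ for $q=2$, and is infinite for $q=4$, $d=\infty$.*

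*(b) Let $y(k)=f\big(p(k)/\sqrt{\mathrm E\,p^2}\big)$. For each $f$ with monotone gain, the supremum of $\Delta$ over the inputs is the right side of (12). The supremum of $J_a/J_*$, over the inputs and all polynomials $f$ of degree at most $d$, where $3\le d<\infty$, is the right side of (13).*

**Proof:** Only the lower bounds remain to be shown. Choose a set of $q$ multiples of $2\pi/M$, distinct modulo $2\pi$ and closed under negation; for (b), take $q=1$ and the frequency $0$. Let $\Pi$ be the real circulant projection onto these frequencies, and set

$$R=\kappa a\,\Pi+\epsilon I.$$

This is the covariance of a delay line fed by random sinusoids in white noise. Multiplying the autocovariance of that signal by a wide triangular window gives a finite moving average whose covariance matrix is arbitrarily close to $R$. For a fixed polynomial $F$, or a fixed $f$, both $\Delta$ and $J_*$ are continuous in $R$. It therefore suffices to work with $R$ itself. We let $\epsilon\to0$ first and then $\kappa\to\infty$.

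(a) As $\epsilon\to0$, $r\to q+1/\kappa>q$. Take $i=M$, and keep in (2) only the multi-indices supported on the first $q$ coordinates. Their weights add up to $(q/2)_l/l!$, so

$$c_{M,l}\ge\big(\mathrm E\,s_1(T_M)^l\big)^2/\beta_l(q).$$

As $\epsilon\to0$, the density of $\lambda_1T_M$ converges to the density proportional to

$$e^{-t/(2\kappa)}(1+t)^{-q/2}. \tag{16}$$

Now let $\kappa\to\infty$. For $q>2$, $s_1(T_M)$ converges in law to Beta$(1,q/2-1)$. For $q=2$, the mass of (16) escapes to infinity, so $s_1(T_M)\to1$ in probability. In both cases $\mathrm E\,s_1(T_M)^l\to\beta_l(q)$, and hence $\liminf c_{M,l}\ge\beta_l(q)$.

Lemma 1(c) now proves the claim for finite $d$, and letting $d$ increase proves it for $d=\infty$. The special cases follow from $\beta_l(2)=1$ and $\beta_l(4)=1/(l+1)$.

(b) Here $\theta_1^2=\lambda_1/\operatorname{tr}R\to1$, and the density of $\lambda_1T_1$ converges to $\frac12(1+t)^{-3/2}$. Thus $\rho(T_1)$ converges in law to a uniform variable on $(0,1)$. If $g$ is monotone, then $g-g(1)$ has one sign. The term $i=1$ of (14) and Fatou's lemma show that $\liminf\Delta$ is at least the right side of (12).

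For the last claim, take $f=\sum_{l=1}^N(-1)^l\sqrt{\beta_l(3)}\,h_{2l+1}$, and let $S=\sum_{l=1}^N\beta_l(3)$. By (15), $g(\tau)=\sum_{l=1}^N(1-\tau^2)^l$ is monotone. Hence $\Delta\to S$, while $J_*=S$, and $J_a/J_*\to1+S$. ♢

The suprema in (b) do not depend on $M$. For $M=1$, the proof identifies the right side of (12) as the value of $\Delta$ for a one-tap filter with negligible regularization. This is the sense in which the first example of [7] is extreme. Together with Theorem 1, part (b) also shows that (13) is the exact worst case over all systems of degree $d$ when $M\le2$.

If neither the degree nor the effective rank is restricted, the regularization still limits the loss.

**Theorem 4.** *Fix $M\ge3$. Let $L(\kappa)$ be the supremum of $J_a/J_*$ over all $R$ with $\lambda_1\le\kappa a$ and all $y$ of finite variance. Then, as $\kappa\to\infty$,*

$$L(\kappa)=\big(1+o(1)\big)\frac{2\kappa}{\ln^2\kappa},$$

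*uniformly in $M$.*

**Proof:** By Lemma 1(c), we must maximize (3), which depends only on $R/a$. Scale so that $a=1/\kappa$ and $\lambda_1\le1$, and put $\varepsilon=1/(2\kappa)$. For the limit function (16) with $q=2$, the numerator of (3) is asymptotic to $1/\varepsilon$, and the denominator to $\ln^2(1/\varepsilon)$. This proves the lower bound.

For the upper bound, write $m_i(t)=e^{-\varepsilon t}m(t)$ and $Z=\int m_i$. If $r\ge5$, Theorem 1 bounds the ratio by 3. Otherwise $a+\operatorname{tr}R<5$, so $m_i(t)\ge e^{-4t}$ and $Z\ge1/4$. The function

$$A(t)=-t\,m'(t)/m(t)=\sum_j\nu_js_j(t)$$

is increasing. Fix $t_0>1$ and $0<\delta<1$, and consider two cases.

*Case 1: $A(t_0)\ge1+\delta$.* Then $m(t)\le(t_0/t)^{1+\delta}$ for all $t>0$. So (3) is $O(\varepsilon^{\delta-1})$, which is negligible.

*Case 2: $A(t_0)<1+\delta$.* Let $\varphi(t)=t\,m(t)$. The function $(1+1/t)\ln(1+t)$ is increasing and $\lambda_j\le1$, so

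$$-\ln m(t_0)\le A(t_0)(1+1/t_0)\ln(1+t_0).$$

Therefore $\varphi(t_0)\ge\gamma$, where $\gamma=t_0(1+t_0)^{-(1+\delta)(1+1/t_0)}$.

Since $A$ increases, $\ln\varphi$ is a concave function of $\ln t$. For $t>t_0$ and $\ell=\ln(t/t_0)$, Jensen's inequality and this concavity give

$$Z\ge\int_{t_0}^t\varphi(t')e^{-\varepsilon t'}\frac{dt'}{t'}\ge\ell\,\sqrt{\gamma\varphi(t)}\;e^{-\varepsilon t/\ell}.$$

Apply this for $t\ge t_1=\varepsilon^{\delta-1}$, where $\ell\ge\ell_1=\ln(t_1/t_0)$. For the remaining range, use $\int_0^{t_1}t\,m_i(t)\,dt\le t_1Z\le4t_1Z^2$. For small $\varepsilon$, we find that (3) is at most

$$4t_1+\frac1{\gamma\,\ell_1^2\,\varepsilon\,(1-2/\ell_1)}=\frac{1+o(1)}{\gamma(1-\delta)^2}\cdot\frac1{\varepsilon\ln^2(1/\varepsilon)}.$$

None of these estimates depends on $M$. Finally let $\delta\to0$ and then $t_0\to\infty$, so that $\gamma\to1$. ♢

## 3. VERIFICATION

We check the bounds against cases that can be computed in closed form.

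*White input.* Let $R=I$, $a\to0$ and $y=x_1(\|\boldsymbol x\|^2-M-2)$. Chi-square moments give $\boldsymbol w_*=\boldsymbol 0$ and $J_*=2(M+2)$. Equation (1) gives $\boldsymbol w_a\to[-2\ 0\ \cdots\ 0]^T$. The ratio tends to $1+2/(M+2)$, which is (8) with $d=3$ and $r=M+2$. For one tap it is $5/3$.

*Narrowband input.* Take $M=3$ and $q=2$ in the proof of Theorem 3. Then $u_1,u_2$ describe a strong tone and $u_3$ describes the weak mode. Let

$$y=u_3\,(2-u_1^2-u_2^2),$$

so that the tone modulates the gain seen by the weak mode. This gain has zero mean, so $\boldsymbol w_*=\boldsymbol 0$ and $J_*=4$. NLMS gives most weight to the instants when the tone has faded, and then the gain is near 2. As $\epsilon\to0$, (16) yields

$$\frac{J_a}{J_*}\to1+\Big(1+\frac1{2\kappa}-\frac1K\Big)^2,\qquad K=\int_0^\infty\frac{e^{-t/(2\kappa)}}{1+t}\,dt .$$

This is about 1.74 for $\kappa=10^3$ and 1.86 for $\kappa=10^6$. Both values exceed what any static cubic can produce, and they approach the limit 2 logarithmically.

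*Soft saturation.* Let $f(u)=\int_0^ue^{-t^2/2}dt$. Then $g(\tau)=(1+\tau^2)^{-1/2}$, and (12) gives

$$\Delta\le\ln(1+\sqrt2)-1/\sqrt2\approx0.1743 .$$

Since $\mathrm E\,f(\xi)^2=\pi/6$, we have $J_*\ge\pi/6-1/2$. Therefore $J_a<2.29\,J_*$ in model (10) for every filter length, input spectrum and regularization.

## 4. CONCLUSION

For Gaussian regressors, the cost of the NLMS bias can be bounded from the order of the nonlinearity alone, from the gain curve of a static saturation, or from the effective rank of the input when it exceeds four. The first two bounds are exact, and the third is exact at integer ranks below the filter length. For saturations and static polynomials, one tap is already the worst case. For nonlinear systems with memory, the worst case needs three taps and is approached by a fading tone over a weak floor.

These results describe the equilibrium of the algorithm, to whose MSE the step-size-dependent terms must be added. We have not determined the exact worst case at non-integer effective ranks.
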